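# The Exact Price of Choosing Trusted Representation Spaces under Class-Conditional Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal model offers many representation spaces, and a label-noise detector must decide which to trust using the very labels it is meant to check. We determine the cost of this decision for arbitrary distributions under class-conditional noise with an unknown invertible transition matrix. A set of spaces is judged by the class-normalized squared error of its best clean-label probe. Let $\gamma\ge0$ be a given lower bound on the smallest singular value of the normalized transition matrix, where $\gamma=0$ is allowed. Our rule, WISE, selects at most $m$ spaces from the noisy distribution. Their joint error is at most $1+(1/m-\gamma^2)_+$ times that of the best single space. With at least $2m+2$ classes, no deterministic rule has a smaller factor. Thus one space always suffices for a factor of two, and $\lceil\gamma^{-2}\rceil$ spaces remove the loss when $\gamma>0$. We also find the optimal macro-F1 guarantees for one space with $\gamma=0$ as the number of classes grows, prove a noise-independent factor for balanced classification error, and give a finite-sample guarantee for linear probes with bounded leverage.

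## 1 Introduction

Images, text and audio describe the same instance in different ways, and each separates some classes better than others. A multimodal model therefore contains many candidate representations, one for each modality, encoder, layer or fusion module. Keeping all of them costs computation and data, so a few must be chosen. With clean labels, this is ordinary validation. With noisy labels, it is harder: two classes may look inseparable because they overlap, or because annotators confuse them.

The choice is central to representation-based sample selection [1]. Zou and Xia [2] made it a component of their detector REFINE. They proved that, for two Gaussian classes, noisy labels rank the spaces correctly without a noise-rate estimate. Their applications, however, involve up to 101 classes and learned representations. This leads to the question studied here: *how well can any method choose what to trust when it has no clean labels and cannot identify the noise?* An answer has two parts: *1) a rule whose guarantee holds for all class distributions; 2) a proof that no rule has a better guarantee.*

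We give both for class-conditional noise with an invertible transition matrix. Noise weakens different class contrasts by different unknown amounts. Each contrast can instead be measured against the strongest signal that the candidates carry about it, and this measurement does not depend on the noise. It overvalues a contrast only when the classes involved are hard for every candidate, including the best one.

This observation leads to *whitened increment selection* (WISE), a forward selection rule that adds a multiple of the normalized gain to the ordinary gain on noisy labels.

**Contributions.** Let $K$ be the number of classes and $m$ the number of spaces that may be kept. Let $\gamma\ge0$ be a given lower bound on the smallest singular value of the normalized transition matrix.

- For class-normalized squared error, WISE is within a factor $1+(1/m-\gamma^2)_+$ of the best single space. This is exactly optimal among deterministic rules when $K\ge2m+2$. Over all $K$, randomization improves neither the factor $2-\gamma^2$ at $m=1$ nor the threshold $m\gamma^2\ge1$ for factor one (Theorems 1 and 2).
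- If the best space supports clean macro-F1 equal to $a$, selecting one space guarantees $(2a-1)_+$ deterministically and $a^2$ in expectation. For $\gamma=0$, both curves are optimal as $K\to\infty$ (Theorem 3). For balanced classification error, we obtain the factor $1+2/\sqrt m+2/m$ (Theorem 4).
- For linear probes with bounded leverage and $\gamma>0$, WISE attains its factor up to a small additive error with a sample size logarithmic in the number of candidates. A small amount of instance dependence is also allowed (Theorem 5).

## 2 Related Work

### 2.1 Learning with Noisy Labels

Loss correction recovers clean risks when the transition matrix is known [3]. The matrix is not identifiable in general [4], so estimators rely on anchor points [5], sufficiently scattered posteriors [6], or nearly pure regions of each class [7]. We assume none of these. Our lower bounds exploit the ambiguity between overlap and noise described in [4].

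Other work avoids estimating the matrix. For two classes, balanced error has the same minimizers under clean and noisy labels [8]. For many classes, Chen et al. [9] justify noisy validation when a candidate is perfect and the matrix is diagonally dominant, with a bound that deteriorates as the diagonal margin shrinks. Determinant scores give rankings that are invariant to an unknown channel [10, 11], but invariance alone does not give a constant factor (Section 3.3). To our knowledge, no earlier selection rule has a factor independent of both the noise and $K$.

### 2.2 Representation and Model Selection

FINE [1] works in one space, and REFINE [2] compares several. The H-score [12] ranks representations by a trace criterion similar to our unwhitened gain. Consensus among candidates has also been used for selection [13]. Forward selection is usually analyzed through approximate submodularity [14], which we do not assume.

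Our question parallels the search for optimal approximation factors in density estimation [15]. We borrow D-optimal design from Kiefer and Wolfowitz [16] and a change of density from Lewis [17]. The comparison between optimal prediction and posterior sampling follows the ideas of [18, 19].

## 3 Preliminaries

### 3.1 Problem Formulation

Let $X$ be an instance, $Y\in[K]$ its true label and $\widetilde Y\in[K]$ its observed label. Their class probabilities $\pi_k$ and $\widetilde\pi_k$ are positive, and $\pi$ is unknown. A set $\mathcal R$ indexes $N$ candidate representations $Z^r$, each a fixed function of $X$. The candidates may be arbitrarily dependent.

For nonempty $S\subseteq\mathcal R$, write $Z^S=(Z^r)_{r\in S}$. The probe class $\mathcal F_S$ has one of two forms:

- *Unrestricted probes* are all square-integrable functions of $Z^S$.
- *Linear probes* are all affine functions of $Z^S$, for finite-dimensional representations with finite second moments.

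Results hold for both forms unless stated otherwise. Let $\Pi_S$ be the $L^2$ projection onto $\mathcal F_S$, and put $\Pi_\varnothing=0$. Define

$$
y=\Big(\frac{\mathbf 1\{Y=k\}}{\sqrt{\pi_k}}\Big)_{k\le K},\qquad
\widetilde y=\Big(\frac{\mathbf 1\{\widetilde Y=k\}}{\sqrt{\widetilde\pi_k}}\Big)_{k\le K},\qquad
R=\mathbb E[\widetilde y\,y^\top].
$$

Both vectors have second moment $I$, so $\|R\|\le1$. With $T_{jk}=\mathbb P(\widetilde Y=k\mid Y=j)$, we have $R=\operatorname{diag}(\widetilde\pi)^{-1/2}T^\top\operatorname{diag}(\pi)^{1/2}$. We call $R$ the normalized transition matrix.

**Assumption 1.** The observed label is independent of $X$ given $Y$, and $T$ is invertible.

**Assumption 2.** A number $\gamma\in[0,1]$ with $\sigma_{\min}(R)\ge\gamma$ is given.

Assumption 2 is vacuous for $\gamma=0$. For balanced classes whose labels are swapped within pairs at rates at most $\rho<1/2$, it holds with $\gamma=1-2\rho$.

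**Definition 1 (Probe Error).** Let

$$
\mathcal E_k(S)=\frac1{\pi_k}\min_{f\in\mathcal F_S}\mathbb E\big(\mathbf 1\{Y=k\}-f\big)^2,\qquad
\mathcal E(S)=\frac1K\sum_k\mathcal E_k(S),\qquad
\mathcal E^*=\min_{r\in\mathcal R}\mathcal E(\{r\}).
$$

> **Remark 1.** This extends the score-difference criterion of [2]. The optimal score $\eta_k=\Pi_S\mathbf 1\{Y=k\}$ satisfies $\mathbb E\eta_k=\pi_k$ and $\mathbb E\eta_k^2=\pi_k\mathbb E[\eta_k\mid Y=k]$. Hence
> $$\mathcal E_k(S)=1-\mathbb E[\eta_k\mid Y=k]=(1-\pi_k)(1-\Delta_k),$$
> where $\Delta_k=\mathbb E[\eta_k\mid Y=k]-\mathbb E[\eta_k\mid Y\ne k]$. A small error means a large score gap between instances for which label $k$ is right and those for which it is wrong.

**Definition 2 (Selector and Ratio).** A selector receives the law of $(X,\widetilde Y)$, the candidates, $m$ and $\gamma$. It returns a possibly random set $\widehat S$ of at most $m$ spaces. Its ratio is the smallest $C$ such that $\mathbb E\,\mathcal E(\widehat S)\le C\mathcal E^*$ on every problem satisfying Assumptions 1 and 2.

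Our analysis uses the matrices

$$
G_S=\mathbb E[(\Pi_Sy)(\Pi_Sy)^\top],\qquad
\widetilde G_S=\mathbb E[(\Pi_S\widetilde y)(\Pi_S\widetilde y)^\top].
$$

Both lie between $0$ and $I$ and increase with $S$ in the semidefinite order. Only $\widetilde G_S$ is observable. Assumption 1 gives $\mathbb E[\widetilde y\mid X,Y]=Ry$, so

$$
\widetilde G_S=RG_SR^\top,\qquad K\mathcal E(S)=K-\operatorname{tr}G_S. \tag{1}
$$

We abbreviate $\{r\}$ to $r$ and write $H^+$ for the pseudoinverse of $H$.

### 3.2 Trusted Space Selection in REFINE: A Recap

For each class and space, REFINE computes a generalized eigenvector that contrasts the observed class with a weighted background. It compares spaces in pairs using the projections onto these vectors. A class trusts each space that wins at least as often as it loses.

Theorem 3 of [2] shows that the unregularized population comparisons agree with the clean score differences. It assumes two isotropic Gaussian classes with unit-norm means, and a clean majority in each observed class.

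### 3.3 Limitations of Existing Criteria with Many Classes

Let $X$ be uniform on $[K]$, and group $2q\le K$ of its values into $q$ pairs. For $B\subseteq[q]$, let $U^B$ reveal $X$ except that it merges the two members of each pair outside $B$. We encode $U^B$ as a one-hot vector. For either form of probe, concatenating several such spaces gives all functions of $U^{B}$, where $B$ is the union of their index sets.

**Noisy validation.** Let $Y=X$. Leave pair 1 uncorrupted, and swap labels in every other pair at rate $(1-\gamma)/2$. The score $\operatorname{tr}\widetilde G_r$ prefers $U^{\{1\}}$ to $U^{\{2,\dots,q\}}$ whenever $(q-1)\gamma^2<1$. Their clean errors are $(q-1)/K$ and $1/K$. At a swap rate of 40%, this loses a factor of up to 24.

**Determinants.** By (1), the ranking by $\det\widetilde G_r$ does not depend on the noise. However, a space that merges one pair has determinant zero and error $1/K$. It loses to a space that reveals $Y$ with a tiny probability and is otherwise blank. The ratio approaches $K-1$.

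**Class-wise selection.** Choosing one space separately for each class faces a stronger obstruction.

**Proposition 1 (No Finite Ratio for One Space per Class).** *For each $\delta\in(0,1/2)$, there are two problems with three balanced classes and the same observed law. Both satisfy Assumptions 1 and 2 with $\gamma=1/2$ and have a clean majority in every observed class. In each, some assignment $k\mapsto r_k$ has $\frac13\sum_k\mathcal E_k(r_k)\le2\delta$. Every randomized assignment has expected error at least $(1-\delta)/4$ in one of them.*

> **Remark 2.** The two problems agree on how instances form groups but disagree on the names of the groups. The error $\mathcal E(S)$ does not depend on these names. We therefore select one set of spaces and let every class use it.

## 4 Method

We first define a gain that does not depend on the noise. We then combine it with the ordinary gain and show that the combination is optimal.

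### 4.1 Whitened Increment Selection

By (1), the clean score is $\operatorname{tr}G_S=\operatorname{tr}(P_*\widetilde G_S)$, where $P_*=(RR^\top)^{-1}$. Although $P_*$ is unknown, the constraint $G_S\preceq I$ places it in the observable set

$$
\mathcal P=\big\{P\succeq0:\ \widetilde G_S^{1/2}P\,\widetilde G_S^{1/2}\preceq I\ \text{ for all }|S|\le m+1\big\}.
$$

For an increment $D=\widetilde G_{S\cup r}-\widetilde G_S$, define

$$
w(D)=\sup_{P\in\mathcal P}\operatorname{tr}(PD),\qquad
\Psi(D)=\operatorname{tr}D+c\,w(D),\qquad
c=\Big(\frac1m-\gamma^2\Big)_+. \tag{2}
$$

The whitened gain $w(D)$ bounds the clean gain from above. It is the value of a semidefinite program with at most $N^{m+1}$ matrix constraints besides $P\succeq0$. At most $m+1$ spaces are ever concatenated.

**Algorithm 1: WISE**

*Input:* matrices $\widetilde G_S$ for $|S|\le m+1$, and $\gamma$.

1. Set $S_0=\varnothing$.
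2. For $j=1,\dots,m$, choose $r_j\in\mathcal R$ maximizing $\Psi(\widetilde G_{S_{j-1}\cup r}-\widetilde G_{S_{j-1}})$, and set $S_j=S_{j-1}\cup\{r_j\}$.
3. Return $\widehat S=S_m$.

If all candidates can be concatenated during selection, $w(D)$ may be replaced by $\operatorname{tr}(\widetilde G_{\mathcal R}^{+}D)$, a sum of generalized eigenvalues.

### 4.2 Theoretical Analysis of WISE

**Theorem 1 (Guarantee for WISE).** *Under Assumptions 1 and 2, for all $K$, $N$ and $m$, either version of WISE satisfies*

$$
\mathcal E(\widehat S)\le\Big[1+\Big(\frac1m-\gamma^2\Big)_+\Big]\mathcal E^*.
$$

> **Remark 3.** With no information about the noise level, the ratio is $1+1/m$. At the 40% swap rate of Section 3.3, one space gives 1.96 in place of 24. When $m\gamma^2\ge1$, WISE is ordinary forward selection on noisy labels and loses nothing against the best single space.

> **Remark 4.** Every subset of at most $s$ spaces can be treated as one candidate. WISE then keeps at most $sm$ spaces and has the same ratio against the best $s$-subset. It therefore also competes with any class-wise assignment that uses at most $s$ spaces in total.

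**Theorem 2 (Optimality).** *Fix $m\ge1$ and $\gamma\in[0,1]$, and let $c$ be as in (2).*

1. *For every $K\ge2m+2$, every deterministic selector has ratio at least $1+c$.*
2. *Over all $K$, every randomized selector has ratio at least $1+mc^2/4$. For $m=1$, its ratio is at least $1+c=2-\gamma^2$.*

*Both bounds hold on problems with balanced classes and a clean majority in every observed class.*

> **Remark 5.** The selector knows the whole noisy distribution, so more noisy data cannot remove this cost. Ratio one is achievable for all $K$ exactly when $m\gamma^2\ge1$. The factor $\gamma^{-2}$, familiar as a cost in sample size [20], is also the cost in the number of spaces kept.

## 5 Further Guarantees

This section addresses three questions:

- **RQ1:** What can be guaranteed for macro-F1, and does randomization help?
- **RQ2:** Does balanced classification error admit a noise-independent ratio?
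- **RQ3:** Does WISE remain reliable with finite samples and instance-dependent noise?

The first two use unrestricted probes and $\gamma=0$.

### 5.1 RQ1: Macro-F1

For randomized classifiers $h$ based on $Z^r$, define

$$
F(r)=\sup_h\frac1K\sum_k\frac{2\,\mathbb P(Y=k,h=k)}{\pi_k+\mathbb P(h=k)},\qquad F^*=\max_rF(r).
$$

For a distribution $\mu$ on $\mathcal R$, put $\widetilde G_\mu=\sum_r\mu_r\widetilde G_r$. Call $\mu$ *D-optimal* if it maximizes the determinant of $\widetilde G_\mu$ on the sum of the ranges of the $\widetilde G_r$. Computing it requires no concatenation.

**Theorem 3 (Optimal Macro-F1 Guarantees).** *Under Assumption 1:*

1. *Every maximizer $\widehat r$ of $\operatorname{tr}(\widetilde G_{\mathcal R}^+\widetilde G_r)$ has $F(\widehat r)\ge2F^*-1$.*
2. *Every D-optimal $\mu$ has $\sum_r\mu_rF(r)\ge(F^*)^2$.*
3. *Let $a\in\{1/K,\dots,(K-1)/K\}$. For every selector of one space, some problem with balanced classes has $a\le F^*\le a+5/K$ and $\mathbb EF(\widehat r)\le a^2+5/K$. For deterministic selectors, the last bound can be replaced by $(2a-1)_++5/K$.*

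> **Remark 6.** When $F^*$ is near $1/2$ and $K$ is large, every deterministic rule can be forced to choose an almost useless space. The D-optimal distribution still guarantees about $1/4$. In part 3, each true label is its own most likely observed label, but clean examples need not form a majority. The factor two for $1-F$ remains optimal under a clean majority (Appendix A.4).

### 5.2 RQ2: Balanced Classification Error

Let $\operatorname{BER}(S)=\inf_h\frac1K\sum_k\mathbb P(h(Z^S)\ne k\mid Y=k)$. The span $V$ of the functions $\mathbb P(\widetilde Y=k\mid Z^{\mathcal R})$ is observable and has dimension $d\le K$.

Lewis's theorem [17] states that every $d$-dimensional subspace of $L^1$ has a basis $f=(f_1,\dots,f_d)$ with $\mathbb E[ff^\top/|f|]=I$. Here $|\cdot|$ is the Euclidean norm and $0/0=0$. Take such a basis of $V$. Since $V$ contains the constants, $|f|>0$ almost surely. Set

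$$
\theta=f/|f|,\qquad d\nu=|f|\,d\mathbb P,\qquad\theta_S=\mathbb E_\nu[\theta\mid Z^S].
$$

**Theorem 4 (Balanced Error).** *Under Assumption 1, $m$ steps of forward selection on $\int|\theta_S|^2d\nu$ give*

$$
\operatorname{BER}(\widehat S)\le\Big(1+\frac2{\sqrt m}+\frac2m\Big)\min_r\operatorname{BER}(r).
$$

*For $K\ge2m+2$, no deterministic selector achieves a factor below $1+1/m$.*

> **Remark 7.** The factor is independent of the noise, the class probabilities and $K$, and it tends to one. For this loss, our upper and lower bounds do not match.

### 5.3 RQ3: Finite Samples and Instance Dependence

Use linear probes on representations fixed independently of the sample. Let $\varphi_S$ be the vector of an $L^2$-orthonormal basis of $\mathcal F_S$. The quantity $|\varphi_S|^2$ is the leverage of an instance.

**Theorem 5 (Finite-Sample Guarantee).** *Let Assumption 2 hold with $\gamma>0$, and let $0<\epsilon\le1/10$ and $0<\delta<1$. Suppose that $\min_k\widetilde\pi_k\ge1/b$ and that, for $1\le|S|\le m+1$,*

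$$
|\varphi_S|^2\le b\ \text{ almost surely},\qquad
\big\|\mathbb E[(\widetilde y-Ry)\varphi_S^\top]\big\|\le\gamma\epsilon. \tag{3}
$$

*Run Algorithm 1, with $w$ as in (2), on the empirical distribution of*

$$
n\ge\frac{10b}{\gamma^2\epsilon^2}\log\frac{4bN^{m+1}}\delta
$$

*independent noisy examples. With probability at least $1-\delta$, we have $\mathcal E(\widehat S)\le(1+c)\mathcal E^*+40\epsilon$.*

> **Remark 8.** The second condition in (3) replaces Assumption 1, under which its left side is zero. The bound does not depend on the smallest eigenvalue of any $\widetilde G_S$, so the classes may be arbitrarily close.

## 6 Conclusion

Under invertible class-conditional noise, representation spaces can be chosen reliably without identifying the noise. For class-normalized squared error and $K\ge2m+2$, the optimal deterministic ratio is exactly $1+(1/m-\gamma^2)_+$. These results concern the choice of spaces. Fitting the clean probe on the chosen spaces is a separate task and needs further information about the labels. The exact ratio for balanced error and the exact randomized ratio for $m\ge2$ with $m\gamma^2<1$ remain open.

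## Appendix A Theoretical Analysis

### A.1 Proof of Proposition 1

*Recall.* Two indistinguishable problems have optimal class-wise error at most $2\delta$, while every rule incurs at least $(1-\delta)/4$ in one of them.

*Proof.* Let $X$ be uniform on $\mathbb Z_3$ and $Z^r=\mathbf 1\{X=r\}$. The two forms of probe coincide on each $Z^r$. Put $\kappa=(1-\delta)/(2-3\delta)\in(1/2,1)$. Take $\alpha\sim\operatorname{Bern}(\delta)$ and $\beta\sim\operatorname{Bern}(1-\kappa)$, independent of each other and of $X$. The two problems are

$$
Y=X+\alpha,\ \ \widetilde Y=Y+\beta
\qquad\text{and}\qquad
Y=X+1-\alpha,\ \ \widetilde Y=Y-\beta.
$$

The choice of $\kappa$ gives $\mathbb P(\alpha+\beta=0)=\mathbb P(\alpha+\beta=1)$. Thus $\alpha+\beta$ and $1-\alpha-\beta$ have the same law modulo 3, and the observed laws agree. Each observed class has clean fraction $\kappa$, and $\sigma_{\min}(R)^2=1-3\kappa(1-\kappa)\ge1/4$.

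Call $r=k$ the right space for class $k$ in the first problem, and $r=k-1$ the right space in the second. On the right space, $\mathbb E[\eta_k\mid Y=k]\ge(1-\delta)^2$, so $\mathcal E_k\le2\delta$.

On any other space, $Z^r=0$ with probability at least $1-\delta$ given $Y=k$. On that event $\eta_k\le1/2$, so $\mathcal E_k\ge(1-\delta)/2$. No space is right for class $k$ in both problems. Averaging over the problems and classes proves the claim. ∎

### A.2 Proof of Theorem 1

*Recall.* Under Assumptions 1 and 2, WISE has ratio at most $1+c$.

**Lemma 1.** *Let $H,D,P$ be positive semidefinite, with $\operatorname{range}D\subseteq\operatorname{range}H$.*

*(a) If $H^{1/2}PH^{1/2}\preceq I$, then $\operatorname{tr}(PD)\le\operatorname{tr}(H^+D)$.*

*(b) For invertible $R$, replacing $(H,D)$ by $(RHR^\top,RDR^\top)$ leaves $\operatorname{tr}(H^+D)$ unchanged.*

*Proof.* Write $H=LL^\top$ with $L$ of full column rank. Then $D=LCL^\top$ for some $C\succeq0$. Since $L^\top H^+L=I$, we have $\operatorname{tr}(H^+D)=\operatorname{tr}C$. Replacing $L$ by $RL$ proves (b).

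The matrices $L^\top PL$ and $H^{1/2}PH^{1/2}$ have the same nonzero eigenvalues. Hence $\operatorname{tr}(PD)=\operatorname{tr}(L^\top PL\,C)\le\operatorname{tr}C$, which proves (a). ∎

The next lemma includes a slack parameter $\lambda$ for use in Appendix A.6.

**Lemma 2.** *Run Algorithm 1 on $K\times K$ positive semidefinite matrices $H_S$ that increase with $S$ and have $H_\varnothing=0$. Suppose that $\lambda\ge1$ and*

$$
I\preceq P,\qquad\gamma^2P\preceq\lambda I,\qquad H_S^{1/2}PH_S^{1/2}\preceq\lambda I\quad(|S|\le m+1).
$$

*Then every $r\in\mathcal R$ satisfies*

$$
\operatorname{tr}\big(P(H_r-H_{\widehat S})\big)\le c\big(K-\operatorname{tr}(PH_r)\big)+2(\lambda-1)K.
$$

*Proof.* Let $g=\min\{\gamma^2,1/m\}$, so that $g+c=1/m$. Put $M=H_r-H_{\widehat S}$ and

$$
D_j=H_{S_j}-H_{S_{j-1}}\quad(1\le j\le m),\qquad
D'_j=H_{S_j\cup r}-H_{S_j}\quad(0\le j\le m).
$$

Thus $D_j$ is a chosen increment, and $D'_j$ is the increment that $r$ offers after step $j$. Let $x_j=\operatorname{tr}(PD'_j)/\lambda$.

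Since $P/\lambda\in\mathcal P$ and $gP\preceq\lambda I$, Lemma 1(a) with $H=H_{S_j\cup r}$ gives

$$
0\le x_j\le w(D'_j)\le K,\qquad gx_j\le\operatorname{tr}D'_j. \tag{4}
$$

The matrices $D_1,\dots,D_m,D'_m$ sum to $H=H_{\widehat S\cup r}$, and $|\widehat S\cup r|\le m+1$. Applying Lemma 1(a) to each of them yields

$$
\sum_{j=1}^mw(D_j)+w(D'_m)\le\operatorname{tr}(H^+H)\le K. \tag{5}
$$

The greedy choices and (4) imply

$$
\operatorname{tr}H_r+cx_0\le\Psi(D_1),\qquad
\frac{x_j}m=gx_j+cx_j\le\Psi(D'_j)\le\Psi(D_{j+1})\quad(1\le j<m).
$$

Sum these inequalities. Using $\sum_j\operatorname{tr}D_j=\operatorname{tr}H_{\widehat S}$, (5) and $x_m\le w(D'_m)$, we obtain

$$
\operatorname{tr}M+\frac1m\sum_{j=1}^{m-1}x_j+cx_m\le c(K-x_0). \tag{6}
$$

For each $1\le j\le m$, monotonicity gives $M\preceq D'_j$. Since $P-I\succeq0$, (4) gives

$$
\operatorname{tr}\big((P-I)M\big)\le\operatorname{tr}\big((P-I)D'_j\big)\le(\lambda-g)x_j\le(1-g)x_j+(\lambda-1)K.
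$$

Choose the $j\in\{1,\dots,m\}$ with the smallest $x_j$. Because $1-g=(m-1)/m+c$,

$$
\operatorname{tr}\big((P-I)M\big)\le\frac1m\sum_{j=1}^{m-1}x_j+cx_m+(\lambda-1)K.
$$

Together with (6), this gives $\operatorname{tr}(PM)\le c(K-x_0)+(\lambda-1)K$. Finally,

$$
x_0=\operatorname{tr}(PH_r)-(\lambda-1)x_0\ge\operatorname{tr}(PH_r)-(\lambda-1)K,
$$

and $c\le1$. ∎

*Proof of Theorem 1.* Take $H_S=\widetilde G_S$, $P=P_*$ and $\lambda=1$. The singular values of $R$ lie in $[\gamma,1]$, so $I\preceq P_*$ and $\gamma^2P_*\preceq I$. Also $\widetilde G_S\preceq RR^\top=P_*^{-1}$ for every $S$, which gives the third hypothesis.

By (1), $\operatorname{tr}(P_*\widetilde G_S)=K-K\mathcal E(S)$. Lemma 2 therefore reads $\mathcal E(\widehat S)-\mathcal E(r)\le c\,\mathcal E(r)$ for every $r$.

The proof used $w$ only through (4) and (5). For $w(D)=\operatorname{tr}(\widetilde G_{\mathcal R}^+D)$, both follow from Lemma 1(a) with $H=\widetilde G_{\mathcal R}$, linearity, and $\operatorname{tr}(\widetilde G_{\mathcal R}^+\widetilde G_S)\le K$. ∎

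### A.3 Proof of Theorem 2

*Recall.* Deterministic selectors have ratio at least $1+c$. Randomized selectors have ratio at least $1+mc^2/4$, and at least $1+c$ when $m=1$.

*Proof.* If $c=0$, a single uninformative candidate proves all claims. Suppose that $c>0$. Set $t=\gamma$ if $\gamma>0$. If $\gamma=0$, take $t>0$ and let it tend to zero at the end.

Use $X$ and $U^B$ from Section 3.3. For each $A\subseteq[q]$, define a problem as follows:

- In a pair belonging to $A$, set $Y=X$. Obtain $\widetilde Y$ by swapping $Y$ with probability $(1-t)/2$.
- In a pair outside $A$, obtain $Y$ by swapping $X$ with probability $(1-t)/2$. Set $\widetilde Y=Y$.
- For unpaired values, set $X=Y=\widetilde Y$.

The law of $(X,\widetilde Y)$ does not depend on $A$. Both labels are uniform, the noise is class-conditional, and the singular values of $R$ belong to $\{t,1\}$. Every observed class has clean fraction at least $(1+t)/2$.

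Consider the error of $U^B$ in problem $A$. By Remark 1, a pair outside $B$ contributes $1$ to $\sum_k\mathcal E_k$. A pair in $A\cap B$ contributes $0$. In a pair of $B\setminus A$, both classes have $\mathbb E[\eta_k\mid Y=k]=(1+t^2)/2$, so the pair contributes $1-t^2$. Therefore

$$
K\mathcal E(U^B)=q-|A\cap B|-t^2|B\setminus A|. \tag{7}
$$

For part 1, take $q=m+1$ and the candidates $U^{\{1\}},\dots,U^{\{q\}}$. The selector omits some index $\ell$. In problem $A=\{\ell\}$, (7) gives

$$
K\mathcal E(\widehat S)\ge m+1-mt^2,\qquad K\mathcal E^*=m.
$$

The ratio is at least $1+1/m-t^2$.

For part 2, take $K=2q$ and $p\in(0,1)$ with $pq$ an integer. Use all candidates $U^A$ with $|A|=pq$. In each corresponding problem, $K\mathcal E^*=q(1-p)$.

Draw the true $A$ uniformly. The union $B$ of the selected index sets is independent of $A$ and has size at most $mpq$. Averaging (7) shows that some problem has ratio at least

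$$
\frac{1-mp\,\big(p+t^2(1-p)\big)}{1-p}. \tag{8}
$$

For $m=1$, this equals $1+p(1-t^2)$, and we let $p\to1$. For general $m$, it is at least

$$
1+\frac{p(1-mt^2)-mp^2}{1-p}.
$$

Let $p\to c/2$ through rationals. Since $1-m\gamma^2=mc$, the limit is at least $1+mc^2/4$. ∎

### A.4 Proof of Theorem 3

*Recall.* The guarantees are $2F^*-1$ for the deterministic rule and $(F^*)^2$ for the D-optimal distribution, with matching bounds as $K\to\infty$.

*Proof.* We first show that every $W\succeq0$ whose range contains that of $G_r$ satisfies

$$
\operatorname{tr}G_r\le KF(r)\le\tfrac12\big[\operatorname{tr}W+\operatorname{tr}(W^+G_r)\big]. \tag{9}
$$

For the left inequality, draw $h$ from the clean posterior given $Z^r$. Then $\mathbb P(h=k)=\pi_k$ and $\mathbb P(Y=k,h=k)=\mathbb E\eta_k^2$. The F1 score of class $k$ is thus $(G_r)_{kk}$.

For the right inequality, take any $h$. Let $h_k=\mathbb P(h=k\mid Z^r)$, $\omega_k=\mathbb Eh_k$ and $u_k=h_k/\sqrt{\omega_k}$, with $u_k=0$ if $\omega_k=0$. Jensen's inequality gives

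$$
(v^\top u)^2\le\sum_{k:\,\omega_k>0}h_kv_k^2/\omega_k\quad\text{for every }v,
$$

so $\mathbb E[uu^\top]\preceq I$. Put $\xi=\Pi_ry$. Since $\pi_k+\omega_k\ge2\sqrt{\pi_k\omega_k}$, the sum of the F1 scores is at most $\mathbb E[\xi^\top u]$.

Almost surely $\xi\in\operatorname{range}W$, so $2\xi^\top u\le\xi^\top W^+\xi+u^\top Wu$. Taking expectations proves (9).

*Part 1.* Take $W=G_{\mathcal R}\preceq I$. By Lemma 1(b), $\widehat r$ maximizes $\operatorname{tr}(W^+G_r)$. Hence (9) gives

$$
2KF^*\le\operatorname{tr}W+\operatorname{tr}(W^+G_{\widehat r}).
$$

Lemma 1(a) with $P=I$ gives $\operatorname{tr}(W-G_{\widehat r})\le K-\operatorname{tr}(W^+G_{\widehat r})$. Therefore

$$
2KF^*\le K+\operatorname{tr}G_{\widehat r}\le K+KF(\widehat r).
$$

*Part 2.* The optimal $\widetilde G_\mu$ is nonsingular on the sum of the ranges, because the uniform distribution has positive determinant there. Differentiating the log determinant toward the point mass at $r$ gives the condition of [16]:

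$$
\operatorname{tr}(\widetilde G_\mu^+\widetilde G_r)\le\operatorname{rank}\widetilde G_\mu\le K.
$$

By Lemma 1(b), the same bound holds for $G_\mu=\sum_r\mu_rG_r$ and $G_r$. Apply (9) to the best space with $W=G_\mu/F^*$:

$$
2KF^*\le\frac{\operatorname{tr}G_\mu}{F^*}+KF^*.
$$

Thus $K(F^*)^2\le\operatorname{tr}G_\mu\le K\sum_r\mu_rF(r)$.

*Part 3.* Let $X$ be uniform on $[K]$. For each $B\subseteq[K]$ of size $aK$, let candidate $B$ reveal $X$ if $X\in B$ and return a blank otherwise.

Fix $A$ of the same size and put $t=1/(2K)$. Let $J=\mathbf 1\mathbf 1^\top/K$. Let $J_A$ be the projection that fixes the coordinates in $A$ and averages those outside $A$. Use the following transition matrices from $X$ to $Y$ and from $Y$ to $\widetilde Y$:

$$
O_A=J_A+t(I-J_A),\qquad T_A=t^2J_A+t(I-J_A)+(1-t^2)J.
$$

The matrix $O_A$ is doubly stochastic, so $Y$ is uniform. The rows of $T_A$ sum to one, and its entries are at least $(1-t^2)/K-t>0$. Each diagonal entry exceeds the others in its row by at least $t^2$. Moreover,

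$$
O_AT_A=t^2I+(1-t^2)J.
$$

Hence $T_A$ is invertible and the observed law does not depend on $A$.

In problem $A$, candidate $A$ classifies every class in $A$ perfectly, so $F^*\ge a$. Now take any classifier based on candidate $B$. The F1 score of class $k$ is at most $\min\{1,\,2K\,\mathbb P(Y=k,h=k)\}$.

Every class in $A\setminus B$ always produces a blank, so

$$
\sum_{k\in A\setminus B}\mathbb P(Y=k,h=k)\le\frac1K.
$$

Given $X\notin A$, no class has probability above $t+1/(K-|A|)$. Therefore

$$
\sum_{k\notin A}\mathbb P(Y=k,h=k)\le t+\frac1K=\frac3{2K}.
$$

It follows that $KF(B)\le|A\cap B|+5$, and in particular $F^*\le a+5/K$.

For a deterministic choice $B$, choose $A$ with $|A\cap B|=K(2a-1)_+$. For a random choice, a uniform $A$ has $\mathbb E|A\cap B|=Ka^2$. These give the two bounds. ∎

For the last claim of Remark 6, use the problems of Appendix A.3. The matrix $G$ of $U^B$ has eigenvalue $1$ with multiplicity $K-q+|A\cap B|$ and eigenvalue $t^2$ with multiplicity $|B\setminus A|$. Its other eigenvalues vanish. Taking $W=G^{1/2}$ in (9) gives

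$$
K\big(1-F(U^B)\big)\ge q-|A\cap B|-t|B\setminus A|.
$$

The left inequality of (9) gives equality for $B=A$. The calculation in (8) then yields the ratio $1+p(1-t)$ for $m=1$, which tends to two.

### A.5 Proof of Theorem 4

*Recall.* Forward selection after the change of density has factor at most $1+2/\sqrt m+2/m$ for balanced error.

*Proof.* Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu;\mathbb R^d)$. Taking traces in Lewis's identity shows that $\nu$ has total mass $d\le K$.

Since $T$ is invertible, $V$ is also spanned by the functions $\ell_k=\mathbb P(Y=k\mid Z^{\mathcal R})/\pi_k$. Write $\ell_k=v_k^\top f$. Then

$$
v_k=\mathbb E[ff^\top/|f|]\,v_k=\mathbb E[\theta\ell_k],\qquad\text{so}\qquad|v_k|\le\mathbb E\ell_k=1.
$$

A classifier based on $Z^S$ has $\mathbb P(h=k\mid Y=k)=\int\mathbf 1\{h=k\}\,v_k^\top\theta_S\,d\nu$. Hence

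$$
K\big(1-\operatorname{BER}(S)\big)=\int\max_kv_k^\top\theta_S\,d\nu. \tag{10}
$$

Let $r$ be the best space, $e$ its error and $h$ its optimal classifier. Put $\psi=v_{h(Z^r)}$. Then $\langle\psi,\theta\rangle=K(1-e)$, and

$$
\|\psi-\theta\|^2\le2d-2K(1-e)\le2Ke.
$$

Let $S_1\subseteq\dots\subseteq S_m$ be the selected sets, and let $\zeta_j=\theta_{S_j\cup r}-\theta_{S_j}$. For $j<m$, the greedy choice gives $\|\zeta_j\|^2\le\|\theta_{S_{j+1}}\|^2-\|\theta_{S_j}\|^2$. Also $\|\zeta_m\|^2\le\|\theta\|^2-\|\theta_{S_m}\|^2$. Therefore

$$
\sum_{j=1}^m\|\zeta_j\|^2\le\|\theta-\theta_{S_1}\|^2\le\|\theta-\theta_r\|^2\le\|\theta-\psi\|^2\le2Ke.
$$

The second inequality uses the first greedy choice. The third holds because $\psi$ is a function of $Z^r$.

Choose $j$ with $\|\zeta_j\|^2\le2Ke/m$. Since $\psi$ takes values in $\{v_1,\dots,v_K\}$, (10) gives

$$
K\big(1-\operatorname{BER}(S_j)\big)\ge\langle\psi,\theta_{S_j}\rangle=K(1-e)-\langle\psi,\zeta_j\rangle.
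$$

By orthogonality, $\langle\theta,\zeta_j\rangle=\|\zeta_j\|^2$. Thus

$$
\langle\psi,\zeta_j\rangle=\langle\psi-\theta,\zeta_j\rangle+\|\zeta_j\|^2\le\frac{2Ke}{\sqrt m}+\frac{2Ke}m.
$$

The upper bound follows from $\operatorname{BER}(\widehat S)\le\operatorname{BER}(S_j)$.

For the lower bound, the problems of Appendix A.3 satisfy $K\operatorname{BER}(U^B)=q-|A\cap B|-t|B\setminus A|$. The argument for part 1 of Theorem 2 gives the factor $1+1/m-t$. Let $t\to0$. ∎

### A.6 Proof of Theorem 5

*Recall.* Under (3) and the stated sample size, $\mathcal E(\widehat S)\le(1+c)\mathcal E^*+40\epsilon$ with probability at least $1-\delta$.

*Proof.* We use the matrix Bernstein inequality [21]. For independent centered symmetric $d\times d$ matrices with $\|M_i\|\le L$ and $\|\mathbb EM_i^2\|\le v$,

$$
\mathbb P\Big(\Big\|\frac1n\sum_iM_i\Big\|\ge\kappa\Big)\le2d\exp\Big(-\frac{n\kappa^2}{2v+2L\kappa/3}\Big).
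$$

Fix $S$ and stack $\xi=(\widetilde y,\varphi_S)$. Then $|\xi|^2\le2b$ and $\mathbb E[\xi\xi^\top]\preceq2I$. Its dimension equals $\mathbb E|\xi|^2\le2b$. Apply the inequality to $\xi\xi^\top-\mathbb E[\xi\xi^\top]$ with $L=2b$, $v=4b$ and $\kappa=\gamma\epsilon$.

Take a union bound over the at most $N^{m+1}$ nonempty sets. With probability at least $1-\delta$, all these empirical second moments are within $\gamma\epsilon$ of their expectations. Work on this event.

Let $\Lambda$, $\Sigma_S$ and $C_S$ be the empirical means of $\widetilde y\widetilde y^\top$, $\varphi_S\varphi_S^\top$ and $\widetilde y\varphi_S^\top$. The first two are within $\epsilon$ of $I$, and $\Lambda$ is diagonal. The empirically normalized label is $\Lambda^{-1/2}\widetilde y$, so the algorithm receives

$$
H_S=\Lambda^{-1/2}C_S\Sigma_S^{-1}C_S^\top\Lambda^{-1/2}.
$$

These matrices increase with $S$ because they come from nested empirical projections.

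Put $\Phi_S=\mathbb E[y\varphi_S^\top]$, so that $G_S=\Phi_S\Phi_S^\top$ and $\|\Phi_S\|\le1$. By (3) and Assumption 2,

$$
\|R^{-1}C_S-\Phi_S\|\le2\epsilon.
$$

Define

$$
P=\frac{\Lambda^{1/2}(RR^\top)^{-1}\Lambda^{1/2}}{1-\epsilon},\qquad
\Gamma_S=\frac{(R^{-1}C_S)\,\Sigma_S^{-1}\,(R^{-1}C_S)^\top}{1-\epsilon}.
$$

The matrices $H_S^{1/2}PH_S^{1/2}$ and $\Gamma_S$ have the same eigenvalues. Since $\|\Sigma_S^{-1}/(1-\epsilon)-I\|\le(1-\epsilon)^{-2}-1$,

$$
\|\Gamma_S-G_S\|\le\frac{(1+2\epsilon)^2}{(1-\epsilon)^2}-1\le8\epsilon
\qquad\text{for }\epsilon\le1/10.
$$

Also $I\preceq P$ and $\gamma^2P\preceq\frac{1+\epsilon}{1-\epsilon}I$. Lemma 2 therefore applies with $\lambda=1+8\epsilon$, and $|\operatorname{tr}(PH_S)-\operatorname{tr}G_S|\le8\epsilon K$.

The identity $K\mathcal E(S)=K-\operatorname{tr}G_S$ does not require Assumption 1. Applying Lemma 2 to the best space gives

$$
\mathcal E(\widehat S)-\mathcal E^*\le16\epsilon+c(\mathcal E^*+8\epsilon)+16\epsilon\le c\,\mathcal E^*+40\epsilon.\qquad∎
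$$

## References

[1] T. Kim, J. Ko, S. Cho, J. Choi, and S.-Y. Yun. FINE samples for learning with noisy labels. *NeurIPS*, 2021.

[2] J. Zou and X. Xia. Learning what to trust in multimodal learning under noisy supervision. arXiv:2610.11057, 2026.

[3] N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[4] C. Scott, G. Blanchard, and G. Handy. Classification with asymmetric label noise: Consistency and maximal denoising. *COLT*, 2013.

[5] G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

[6] X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.

[7] X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

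[8] A. Menon, B. van Rooyen, C. S. Ong, and R. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.

[9] P. Chen, J. Ye, G. Chen, J. Zhao, and P.-A. Heng. Robustness of accuracy metric and its inspirations in learning with noisy labels. *AAAI*, 2021.

[10] Y. Xu, P. Cao, Y. Kong, and Y. Wang. $L_{\mathrm{DMI}}$: A novel information-theoretic loss function for training deep nets robust to label noise. *NeurIPS*, 2019.

[11] Y. Chen, S. Feng, P. Kattuman, and F.-Y. Yu. Data reliability scoring. *EC*, 2026. arXiv:2510.17085.

[12] Y. Bao, Y. Li, S.-L. Huang, L. Zhang, L. Zheng, A. Zamir, and L. Guibas. An information-theoretic approach to transferability in task transfer learning. *ICIP*, 2019.

[13] N. Nikolaou. What interpolators store and what they express: An information-theoretic framework for benign overfitting and label-free model selection. arXiv:2611.23630, 2026.

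[14] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

[15] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

[16] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[17] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

[18] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

[19] H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *Journal of Mathematical Physics*, 43:2097–2106, 2002.

[20] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2:343–370, 1988.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
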